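\documentclass[final,leqno]{siamltex}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\ul}[1]{\underline{#1}}

\title{Zero-sum Dynkin games under dependent Poisson constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Dynkin game under Poisson constraints each player may stop only on receiving a signal from a Poisson process. Hobson, Liang and Wang showed that for ordered payoffs the value $v$ is the same whether the two signal processes are identical or independent. We determine how far this extends to other couplings of two Poisson processes of equal rate, independent of the payoffs. We consider discounted payoffs in $[0,1]$. If both players see all signals, then a coupling preserves the value of every ordered game if and only if it is non-anticipating. Under an arbitrary coupling the upper and lower values lie between $1-F(1-v)$ and $F(v)$, where $F(v)=\sqrt{2v}-\frac v2\log(2v)$ for $v\le\frac12$ and $F(v)=1$ otherwise. These bounds are exact: every point they allow is approached by games with smooth, strictly ordered payoffs, driven by a Brownian motion with drift, with small volatility and discount rate. The couplings can be obtained by moving each common signal by less than any prescribed amount. The supremum of the resulting changes in value is $0.5515\ldots$. If the players see only their own signals, the exact bounds are given by $\min\{1,\sqrt{2v}\}$ in place of $F$.
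\end{abstract}

\begin{keywords}
Zero-sum Dynkin game, Poisson constraint, coupling, dependence uncertainty, prophet region.
\end{keywords}

\begin{AMS}
60G40, 91A05, 60G55, 60E15.
\end{AMS}

\pagestyle{myheadings}\thispagestyle{plain}\markboth{}{Dependent Poisson constraints}

\section{Introduction}

In a zero-sum Dynkin game a \textsc{sup} player picks a stopping time $\tau$ and an \textsc{inf} player picks a stopping time $\sigma$. The \textsc{inf} player pays $L_\tau$ if $\tau\le\sigma$ and $U_\sigma$ otherwise. The game goes back to Dynkin \cite{Dynkin} and Neveu \cite{Neveu}, and it is usually studied under the order condition $L\le U$.

Dupuis and Wang \cite{DW} introduced stopping problems in which the agent can act only on the signals of an exogenous Poisson process. Lange and Ralph \cite{LR} give a recent general treatment, and Menaldi and Robin \cite{MR} and Dekker et al \cite{Dekker} allow other signal processes. In a game there are two signal processes, so their joint law must be specified. Liang and Sun \cite{LS1} take them to be identical (the `common constraint'), whereas Liang and Sun \cite{LS2} and Lempa and Saarinen \cite{LeS} take them to be independent (the `independent constraint'). Hobson, Liang and Wang \cite{HLW} compare the two models when the payoffs are discounted functions of a diffusion, and characterise when the solutions agree. Under the order condition they always do, because the players never wish to stop at the same moment.

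This suggests that in an ordered game only the signal rates matter. In this paper we test that suggestion. Each player still has a Poisson process of rate $\lambda$, independent of the payoffs, but the two processes may be coupled in any way. For instance, one player may receive the common signal after a delay. We normalise the payoffs to lie in $[0,1]$ and write $v$ for the value under the independent constraint. Unless we say otherwise both players see both signal processes, as in \cite{HLW}.

We first find the couplings to which the equivalence extends. A coupling gives the value $v$ in every ordered game if and only if the future of each signal process is independent of the past of the pair (Theorem~\ref{thm:equiv}). Our main result describes what can happen otherwise. Define
\begin{equation}\label{eq:F}
F(v)=\begin{cases}\sqrt{2v}-\dfrac v2\log(2v), & 0\le v\le \frac12,\\[1mm] 1, & \frac12\le v\le1,\end{cases}
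\end{equation}
where $0\log0=0$. Under any coupling the upper and lower values $w$ satisfy
\begin{equation}\label{eq:region}
1-F(1-v)\le w\le F(v)
\end{equation}
(Theorem~\ref{thm:bound}). The strategies which are optimal under the independent constraint secure these bounds, even against an opponent who knows the whole future. Conversely, every pair $(v,w)$ in \eqref{eq:region} is approached by Markovian games of the type studied in \cite{HLW}, with smooth and strictly ordered payoffs (Theorem~\ref{thm:sharp}). For any given $\delta>0$ we can arrange that the $n$th signals of the two players are less than $\delta$ apart for all $n$. The payoffs, the volatility and the discount rate depend on $\delta$ and on the accuracy required.

Thus the two standard models can agree on a value close to $\frac12$ while an arbitrarily small displacement of the signals gives a value close to $0$, or close to $1$. The supremum of $|w-v|$ is $0.5515\ldots$, and $w/v$ is unbounded.

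The two terms of $F$ have different origins. The square root comes from a race. Suppose that the \textsc{sup} player gets a winning opportunity with probability $p$, and always just before the \textsc{inf} player can end the game. Making the signals independent can reduce the chance of winning to $p^2/2$. The logarithm comes from information. The two processes together may reveal that the race will be lost, although neither does so alone, and the \textsc{sup} player can then settle for a smaller payment. If the players see only their own signals, this second term disappears and the exact bound is $\min\{1,\sqrt{2v}\}$.

The region \eqref{eq:region} is an analogue of the prophet region $v\le w\le v-v\log v$ of Hill and Kertz \cite{HK1} for a single agent. From that literature we borrow the device of replacing a payoff by a lottery on two extreme values, see \cite{HK2}. For two random times with given laws, the best bounds on the probability that one precedes the other follow from Makarov \cite{Makarov} and R\"uschendorf \cite{Ruschendorf}; see also Mroz et al \cite{Mroz}. In our problem foresight and dependence act together, and bounding each payoff level separately does not give $F$. The key step is a concavity property which holds after integration over the levels (Lemma~\ref{lem:concave}). We also use the familiar decoupling device of comparing two independent copies \cite{dlPG}, and the idea of the one-time pad. To our knowledge, the range of the value over all couplings has not been determined before.

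Section~\ref{sec:setup} sets up the game. Section~\ref{sec:equiv} characterises the couplings which preserve the value, and Section~\ref{sec:bounds} proves the bounds. Section~\ref{sec:examples} contains a simple counterexample and the extremal construction. Two routine proofs are in the Appendix.

\section{Setup}\label{sec:setup}

Fix $\lambda>0$. Let $W$ be a Brownian motion with augmented filtration $\mathbb G=(\mathcal G_t)_{t\ge0}$.

\begin{assumption}\label{ass:payoff}
The processes $L$ and $U$ are $\mathbb G$-predictable, and $0\le L_t,U_t\le 1\wedge Ce^{-rt}$ for some constants $C,r>0$.
\end{assumption}

The main example is $L_t=e^{-rt}l(X_t)$, $U_t=e^{-rt}u(X_t)$, where $X$ is a $\mathbb G$-adapted diffusion and $l,u$ are Borel functions with values in $[0,1]$. The game is \emph{ordered} if $L\le U$. Its payoff and expected payoff are
\[
R(\tau,\sigma)=L_\tau\1_{\{\tau\le\sigma,\,\tau<\infty\}}+U_\sigma\1_{\{\sigma<\tau\}},\qquad J(\tau,\sigma)=\E[R(\tau,\sigma)].
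\]

A \emph{coupling} is a pair $(N^M,N^m)$ of point processes on $(0,\infty)$, independent of $W$, each of which has the law of a Poisson process of rate $\lambda$. Their points $(T^M_n)_{n\ge1}$ and $(T^m_n)_{n\ge1}$ are the signals of the \textsc{sup} and the \textsc{inf} player respectively. Let $\mathcal H_t$ be generated by both processes up to time $t$, and let $\mathbb F=(\mathcal F_t)_{t\ge0}$ be the usual augmentation of $(\mathcal G_t\vee\mathcal H_t)_{t\ge0}$.

A strategy for a player is an $\mathbb F$-stopping time which, when finite, is one of that player's signals. The lower and upper values are
\[
\ul w=\sup_\tau\inf_\sigma J(\tau,\sigma),\qquad \ol w=\inf_\sigma\sup_\tau J(\tau,\sigma).
\]
We call this the game with \emph{public signals}. In the game with \emph{private signals} a strategy must be a stopping time of the augmented filtration generated by $W$ and the player's own signals. We denote the lower and upper values of that game by $\ul w^{pr}$ and $\ol w^{pr}$.

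The process in the next lemma solves the backward equation for the independent constraint in \cite{HLW,LS2}. A short proof is in the Appendix.

\begin{lemma}\label{lem:V}
Under Assumption~\ref{ass:payoff} there is a continuous $\mathbb G$-adapted process $V$ with $0\le V_t\le1\wedge Ce^{-rt}$ such that, with $a=(L-V)^+$ and $b=(V-U)^+$,
\begin{equation}\label{eq:mart}
V_t+\lambda\int_0^t(a_s-b_s)\,ds\quad\mbox{is a $\mathbb G$-martingale.}
\end{equation}
\end{lemma}

With $\inf\emptyset=\infty$, set $v=V_0$ and
\begin{equation}\label{eq:star}
\tau^*=\inf\{T^M_n:L_{T^M_n}>V_{T^M_n}\},\qquad \sigma^*=\inf\{T^m_n:U_{T^m_n}<V_{T^m_n}\}.
\end{equation}

It is convenient to build examples from deterministic payoffs. A \emph{step game} consists of a finite horizon $T$, step functions $0\le L\le U\le1$ on $[0,T]$, and a payment $\kappa\in\{0,1\}$ which is made if nobody has stopped by time $T$. We take $\kappa=0$ unless stated otherwise. The \emph{mirror image} of a step game is given by $(1-U,1-L,1-\kappa)$. Mirroring the game and exchanging the signal processes exchanges the roles of the players, except for precedence at a tie.

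We call a time a \emph{prize} if $(L,U)=(1,1)$, a \emph{threat} if $(L,U)=(0,0)$, and \emph{neutral} if $(L,U)=(0,1)$. Let $\eta^M$ be the first signal of the \textsc{sup} player at a prize, and $\eta^m$ the first signal of the \textsc{inf} player at a threat. A \emph{race} is a step game with $\kappa=0$ in which only these three kinds of times occur. In a race, for all $\tau$ and $\sigma$,
\begin{equation}\label{eq:race}
R(\tau,\eta^m)\le\1_{\{\eta^M<\eta^m\}}\le R(\eta^M,\sigma).
\end{equation}
Hence its value is $\Prob(\eta^M<\eta^m)$ under every coupling, with public or private signals.

Finally, a \emph{smooth game} has payoffs $L_t=e^{-rt}l(X_t)$ and $U_t=e^{-rt}u(X_t)$, where $X_t=t+\varsigma W_t$, $r,\varsigma>0$, and $l,u$ are $C^\infty$ functions with $0\le l<u\le1$. Smooth games satisfy the hypotheses of \cite{HLW}. The following lemma, proved in the Appendix, transfers examples to this class.

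\begin{lemma}\label{lem:transfer}
For every step game and every $\epsilon>0$ there is a smooth game such that, under every coupling, each of $\ul w,\ol w,\ul w^{pr},\ol w^{pr}$ differs by less than $\epsilon$ between the two games.
\end{lemma}

\section{Equivalence under different couplings}\label{sec:equiv}

\subsection{A sufficient condition}

We call a coupling \emph{non-anticipating} if, for each $s>0$ and each $N\in\{N^M,N^m\}$, the restriction of $N$ to $(s,\infty)$ is independent of $\mathcal H_s$. Such couplings are also called co-adapted or immersed, see Kendall \cite{Kendall}. The common and the independent constraints are examples. The next result is the usual verification argument, carried out in this generality.

\begin{proposition}\label{prop:verify}
Suppose that Assumption~\ref{ass:payoff} holds and the coupling is non-anticipating. Suppose either that $V\wedge L\le U$, or that the players almost surely never receive simultaneous signals. Then $(\tau^*,\sigma^*)$ is a saddle point and $\ul w=\ol w=v$.
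\end{proposition}

\begin{proof}
Both signal processes have $\mathbb F$-compensator $\lambda t$, and the process in \eqref{eq:mart} remains a martingale in $\mathbb F$. Since $a$ and $b$ are predictable and decay exponentially,
\[
Y_t=V_t+\int_{(0,t]}a_s\,N^M(ds)-\int_{(0,t]}b_s\,N^m(ds)
\]
is a uniformly integrable $\mathbb F$-martingale.

Let $\gamma=\tau\wedge\sigma^*$. The second integral vanishes before $\sigma^*$. If $\tau<\sigma^*$ then $Y_\gamma\ge V_\gamma+a_\gamma\ge L_\gamma$. If $\sigma^*<\tau$ then $Y_\gamma\ge V_\gamma-b_\gamma=U_\gamma$. If $\tau=\sigma^*<\infty$ then $Y_\gamma\ge U_\gamma+a_\gamma$, and this is at least $L_\gamma$ when $V\wedge L\le U$. If $\gamma=\infty$ then $Y_\gamma\ge0$. Hence $J(\tau,\sigma^*)\le\E[Y_\gamma]=v$.

Now let $\gamma=\tau^*\wedge\sigma$. The first integral vanishes before $\tau^*$. If $\gamma=\tau^*<\infty$ then $Y_\gamma\le V_\gamma+a_\gamma=L_\gamma$. If $\sigma<\tau^*$ then $Y_\gamma\le V_\gamma-b_\gamma\le U_\gamma$. If $\gamma=\infty$ then $Y_\gamma\le0$. Hence $J(\tau^*,\sigma)\ge v$.
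\end{proof}

In particular $v$ is the value under the independent constraint. For ordered games it is also the value under the common constraint, as shown in \cite{HLW}.

\subsection{Necessity of the condition}

The converse follows by testing the coupling on three families of step games.

\begin{theorem}\label{thm:equiv}
Suppose that signals are public. For a given coupling the following are equivalent.
\begin{enumerate}
\item The coupling is non-anticipating.
\item $\ul w=\ol w=v$ for every ordered game satisfying Assumption~\ref{ass:payoff}.
\item $\ul w=\ol w=v$ for every smooth game.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:verify} it only remains to show that 3 implies 1. If 3 holds then, by Lemma~\ref{lem:transfer}, every step game has the same value under the given coupling as under the independent one.

Fix $s>0$ and a bounded finite union of intervals $A\subset(s,\infty)$. Put $I=\1_{\{N^M(A)>0\}}$ and $c=\E[I]$. In the games below $A$ is the set of prizes and all unspecified times are neutral.

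Step 1: Let the threats be a finite union of intervals $B\subseteq[0,s]$. By \eqref{eq:race},
\[
\E[I\1_{\{N^m(B)=0\}}]=c\,\Prob(N^m(B)=0).
\]
The events $\{N^m(B)=0\}$ form a $\pi$-system which generates the history of $N^m$ on $[0,s]$. Hence $I$ is independent of that history.

Step 2: Let $\rho$ be one of the times $T_i^M$ or $T_i^m$. We claim that
\begin{equation}\label{eq:orth}
\E[(I-c)\1_\Lambda]=0\quad\mbox{for all $\Lambda\in\mathcal F_\rho$ with $\Lambda\subseteq\{\rho\le s\}$.}
\end{equation}
For $\rho=T_i^M$ take $(L,U)=(c,1)$ on $[0,s]$. For $\rho=T_i^m$ take $(L,U)=(0,c)$ on $[0,s]$. Under the independent coupling $I$ is independent of $\mathcal F_s$, so both games have value $c$.

In the first game the \textsc{sup} player can stop at $\rho$ on $\Lambda$ and at $\eta^M$ otherwise. This secures $\E[c\1_\Lambda+I\1_{\Lambda^c}]$, which must be at most $c$. So $\E[(I-c)\1_\Lambda]\ge0$. In the second game the \textsc{inf} player can stop at $\rho$ on $\Lambda$ and never otherwise. This concedes at most the same expression, so $\E[(I-c)\1_\Lambda]\le0$. In both cases equality holds for $\Lambda=\{\rho\le s\}$, by the independent increments of $N^M$ and by Step 1 respectively. Applying the inequality to $\{\rho\le s\}\setminus\Lambda$ as well gives \eqref{eq:orth}.

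Step 3: Let $\Theta_1<\Theta_2<\cdots$ be the merged signal times and let $\Theta_0=0$. Let $\mathcal K_k$ be generated by $\Theta_1,\dots,\Theta_k$ and the identities of the players who receive these signals. Splitting according to which signal $\Theta_k$ is, \eqref{eq:orth} gives
\[
\E[(I-c)\1_\Lambda\1_{\{\Theta_k\le s\}}]=0,\qquad \Lambda\in\mathcal K_k,
\]
and this is trivial for $k=0$. Since $\mathcal K_k\subseteq\mathcal K_{k+1}$, subtraction gives the same identity with $\{\Theta_k\le s<\Theta_{k+1}\}$ in place of $\{\Theta_k\le s\}$. On this event every member of $\mathcal H_s$ agrees with a member of $\mathcal K_k$. Summing over $k$ shows that $I$ is independent of $\mathcal H_s$.

The events $\{N^M(A)=0\}$ form a generating $\pi$-system, so the restriction of $N^M$ to $(s,\infty)$ is independent of $\mathcal H_s$. None of the inequalities above depends on who has precedence at a tie. Hence the mirror images of these games give the same conclusion for $N^m$.
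\end{proof}

\section{Bounds under an arbitrary coupling}\label{sec:bounds}

The order condition is not needed in this section.

\subsection{Public signals}

For $z\ge0$, $c\in(0,1]$ and $s\in[0,1]$ define
\[
\psi(z,c)=\min\Big\{1,\max\Big\{\sqrt{2z},\frac zc\Big\}\Big\},\qquad \Gamma(z,s)=\int_s^1\psi(z,c)\,dc.
\]
The first lemma compares a race between dependent times with the same race between independent times, when a payment $c$ is made on reaching a deadline $h$.

\begin{lemma}\label{lem:race}
Let $\rho,\zeta$ take values in $(0,\infty]$ and have any joint law. Suppose that $Q_t=\Prob(\rho>t)$ and $S_t=\Prob(\zeta>t)$ are continuous on $[0,\infty)$. For $h\in[0,\infty]$ and $c\in(0,1]$ put
\[
\pi=\Prob(\rho\wedge h\le\zeta,\ \rho\wedge h<\infty),\qquad z=\int_{[0,h)}S_t\,d(-Q_t)+cQ_hS_h\1_{\{h<\infty\}}.
\]
Then $\pi\le\psi(z,c)$.
\end{lemma}

\begin{proof}
Let $x$ and $y$ be the probabilities of the disjoint events
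\[
\Lambda_1=\{\rho<h,\ \rho\le\zeta\},\qquad\Lambda_2=\{h\le\rho\wedge\zeta,\ h<\infty\}.
\]
Then $\pi=x+y$. Let $q=\Prob(\rho<h)\ge x$.

Take an independent copy $(\rho',\zeta')$, with corresponding events $\Lambda_1',\Lambda_2'$. The integral in $z$ is the probability of $\{\rho<h,\ \rho\le\zeta'\}$. This event contains the disjoint events $\Lambda_1\cap\Lambda_1'\cap\{\rho\le\rho'\}$ and $\{\rho<h\}\cap\Lambda_2'$. The first has probability at least $x^2/2$ by symmetry, and the second has probability $qy$. The remaining term of $z$ is at least $c(1-q)y$. Since $q\ge x$ and $c\le1$,
\[
z\ge\frac{x^2}2+y\big(x+c(1-x)\big)=\frac{\pi^2}2+c(1-\pi)y+\Big(c-\frac12\Big)y^2.
\]
If $c\ge\frac12$ this is at least $\pi^2/2$. Otherwise it is concave in $y\in[0,\pi]$, with endpoint values $\pi^2/2$ and $c\pi$. In either case $z\ge\min\{\pi^2/2,c\pi\}$, which gives the claim.
\end{proof}

For $c<\frac12$ the function $\psi(\cdot,c)$ is not concave, so Jensen's inequality cannot be used one level at a time. The next lemma provides a substitute.

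\begin{lemma}\label{lem:concave}
For every $s\in[0,1]$ the function $\Gamma(\cdot,s)$ is concave on $[0,1]$. Moreover $\Gamma(\cdot,0)=F$.
\end{lemma}

\begin{proof}
The function is continuous and nondecreasing, and equals $1-s$ for $z\ge\frac12$. Let $0<z<\frac12$ and $p=\sqrt{2z}$. Then $\psi(z,c)$ equals $1$ on $(0,z]$, $z/c$ on $[z,p/2]$ and $p$ on $[p/2,1]$. Integrating gives $\Gamma(z,0)=p-z\log p=F(z)$. Also
\[
\partial_z\Gamma(z,s)=-\log(s\vee z)+\Big[\log\big(s\vee\tfrac p2\big)+\frac{1-(s\vee\frac p2)}{p}\Big].
\]
The first term is nonincreasing in $z$. The bracket is continuous in $p$ and is nonincreasing for $p\le2s$. For $2s<p<1$ its derivative in $p$ is $(p-1)/p^2<0$. Hence $\partial_z\Gamma$ is nonnegative and nonincreasing on $(0,\frac12)$, and concavity follows.
\end{proof}

\begin{proposition}\label{prop:max}
Let $L,U,V$ be $\mathbb G$-predictable processes with values in $[0,1]$, such that $V$ is continuous and \eqref{eq:mart} holds. Define $\sigma^*$ by \eqref{eq:star} and set
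\[
\Xi=\sup\big(\{V_t:t\le\sigma^*,\ t<\infty\}\cup\{L_{T^M_n}:T^M_n\le\sigma^*\}\big).
\]
Then $\E[\Xi]\le F(V_0)$ under every coupling.
\end{proposition}

\begin{proof}
Step 1: We replace the payoffs by lotteries. With $0/0=0$, the processes $\alpha=a/(1-V)$ and $\beta=b/V$ take values in $[0,1]$. Let $\xi_n,\xi'_n$, $n\ge1$, be independent uniform variables on $(0,1)$, independent of everything else, and set
\[
\rho=\inf\{T^M_n:\xi_n<\alpha_{T^M_n}\},\qquad\zeta=\inf\{T^m_n:\xi'_n<\beta_{T^m_n}\}.
\]
Note that $\zeta\ge\sigma^*$. Let $\Xi'=1$ on $\{\rho\le\zeta,\ \rho<\infty\}$, and $\Xi'=\sup_{t\le\zeta,\,t<\infty}V_t$ elsewhere.

Condition on $W$, both signal processes and $(\xi'_n)$. This fixes $\zeta$ and $\Xi$. If $t=T^M_n\le\zeta$ then
\[
\Xi'\ge\1_{\{\xi_n<\alpha_t\}}+V_t\1_{\{\xi_n\ge\alpha_t\}},
\]
and the right side has conditional mean $V_t+a_t\ge L_t$. Also $\Xi'\ge V_t$ for every finite $t\le\zeta$. So the conditional mean of $\Xi'$ is at least $\Xi$, and $\E[\Xi]\le\E[\Xi']$.

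Step 2: We bound the probability of exceeding a given level. By Poisson thinning, conditionally on $\mathcal G_\infty$ the times $\rho$ and $\zeta$ have survival functions
\[
Q_t=\exp\Big(-\lambda\int_0^t\alpha_s\,ds\Big),\qquad S_t=\exp\Big(-\lambda\int_0^t\beta_s\,ds\Big).
\]
Their joint law depends on the coupling. Define
\[
Z_t=Q_tS_tV_t+\int_0^tS_s\,d(-Q_s).
\]
By \eqref{eq:mart} the drift of $Z$ is $\lambda QS\{b-a-(\alpha+\beta)V+\alpha\}=0$. Since $0\le Z\le1$, it is a bounded $\mathbb G$-martingale, and $Z_0=V_0$.

For $c\in(0,1]$ let $h_c=\inf\{t:V_t\ge c\}$. On $\{\Xi'>c\}$ we have $\rho\wedge h_c\le\zeta$ and $\rho\wedge h_c<\infty$. Also $V_{h_c}\ge c$ when $h_c<\infty$. Applying Lemma~\ref{lem:race} conditionally on $\mathcal G_\infty$, and using that $\psi$ is nondecreasing in $z$, we obtain
\begin{equation}\label{eq:level}
\Prob(\Xi'>c)\le\E[\psi(Z_{h_c},c)].
\end{equation}

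Step 3: We integrate over the levels. Fix $n$, and put $c_k=k/n$ and $Z^{(k)}=Z_{h_{c_k}}$. Since $h_c$ is nondecreasing in $c$, the sequence $(Z^{(k)})_{1\le k\le n}$ is a martingale with mean $V_0$. Using \eqref{eq:level}, and then the fact that $\psi$ is nonincreasing in $c$,
\begin{align*}
\E[\Xi']-\frac1n&\le\frac1n\sum_{k=1}^n\E[\psi(Z^{(k)},c_k)]
\le\sum_{k=1}^n\E\big[\Gamma(Z^{(k)},c_{k-1})-\Gamma(Z^{(k)},c_k)\big]\\
&=\E[\Gamma(Z^{(1)},0)]+\sum_{k=1}^{n-1}\E\big[\Gamma(Z^{(k+1)},c_k)-\Gamma(Z^{(k)},c_k)\big].
\end{align*}
By Lemma~\ref{lem:concave} and Jensen's inequality, every term of the last sum is nonpositive and $\E[\Gamma(Z^{(1)},0)]\le F(V_0)$. Now let $n\to\infty$.
\end{proof}

\begin{theorem}\label{thm:bound}
Suppose that Assumption~\ref{ass:payoff} holds. Then under every coupling
\[
1-F(1-v)\le\ul w\le\ol w\le F(v).
\]
More precisely, $J(\tau,\sigma^*)\le F(v)$ and $J(\tau^*,\sigma)\ge1-F(1-v)$ for all random times $\tau,\sigma$ which, when finite, are signals of the respective players. They need not be stopping times.
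\end{theorem}

\begin{proof}
Since $U_{\sigma^*}<V_{\sigma^*}$ on $\{\sigma^*<\infty\}$, we have $R(\tau,\sigma^*)\le\Xi$. This gives the upper bound. The triple $(1-U,1-L,1-V)$ also satisfies the hypotheses of Proposition~\ref{prop:max}. When the signal processes are exchanged, its variable $\Xi$ dominates $1-R(\tau^*,\sigma)$; on $\{\tau^*=\sigma=\infty\}$ this is because $1-V_t\to1$. This gives the lower bound.
\end{proof}

\subsection{Private signals}

Let $F^{pr}(v)=\min\{1,\sqrt{2v}\}$.

\begin{theorem}\label{thm:private}
Suppose that Assumption~\ref{ass:payoff} holds. Then under every coupling
\[
1-F^{pr}(1-v)\le\ul w^{pr}\le\ol w^{pr}\le F^{pr}(v).
\]
\end{theorem}

\begin{proof}
Private strategies $\tau$ and $\sigma$ are almost surely measurable functions of $(W,N^M)$ and $(W,N^m)$ respectively. Apply the same functions to $W$ and an independent copy of the coupling, to obtain $\tau'$ and $\sigma'$.

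Consider the earliest of the four times, breaking ties in favour of $\tau$ and $\tau'$. It determines the payoff of both pairs to which it belongs. So one of $R(\tau,\sigma')$, $R(\tau',\sigma)$ equals one of $R(\tau,\sigma)$, $R(\tau',\sigma')$. Since all payoffs lie in $[0,1]$,
\[
R(\tau,\sigma')+R(\tau',\sigma)\ge R(\tau,\sigma)R(\tau',\sigma'),
\]
and the same holds for $1-R$. Each term on the left has mean $J^I(\tau,\sigma)$, the expected payoff of these strategies under the independent constraint. Given $W$, the factors on the right are independent and identically distributed. By Jensen's inequality, $2J^I\ge J^2$ and $2(1-J^I)\ge(1-J)^2$.

Finally, $\tau^*$ and $\sigma^*$ are private strategies, and $J^I(\tau,\sigma^*)\le v\le J^I(\tau^*,\sigma)$ by Proposition~\ref{prop:verify}.
\end{proof}

\section{A counterexample and an extremal example}\label{sec:examples}

\subsection{From the common constraint to a delayed signal: a counterexample}

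Fix $\delta>0$ and let $N$ be a Poisson process of rate $\lambda$ on $\mathbb R$. Give the \textsc{sup} player the positive points of $N$, and the \textsc{inf} player the positive points of $N+\delta$. The law of this coupling is invariant under time shifts.

\begin{example}\label{eg:delay}
{\rm Let $0<h<\delta$. Consider the race with horizon $2n\delta$, prizes $A=\bigcup_{i=0}^{n-1}[2i\delta,2i\delta+h)$ and threats $A+\delta$. Put $q=e^{-\lambda h}$. By \eqref{eq:race}, the value under the independent constraint is
\[
(1-q)\sum_{i=0}^{n-1}q^{2i}=\frac{1-q^{2n}}{1+q}.
\]
Under the delay, every signal of the \textsc{inf} player at a threat is preceded by a signal of the \textsc{sup} player at a prize. So the value is $1-q^n$. As $h\to0$ and $nh\to\infty$ the two values tend to $\frac12$ and $1$. By Lemma~\ref{lem:transfer} the same limits are reached by smooth games.}
\end{example}

\begin{remark}
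{\rm A drift is not needed for the equivalence to fail. Take $X=W$ and $l(x)=u(x)=\1_{\{\sin kx>0\}}$. Let $\eta^M$ and $\eta^m$ be the players' first signals at which $l(X)=1$ and $u(X)=0$ respectively. The symmetry $W\mapsto-W$ gives $v\le\frac12$. Under the delay, $\ul w\ge\E[e^{-r\eta^M}\1_{\{\eta^M<\eta^m\}}]$. As $k\to\infty$, the values of $l(X)$ at finitely many distinct positive times converge in law to independent fair coin tosses. As $\delta\to0$, the probability that any fixed number of initial signals alternate, starting with the \textsc{sup} player, tends to one. Letting $r\to0$, $k\to\infty$ and $\delta\to0$ in this order gives $\liminf\ul w\ge\frac12+\frac18+\frac1{32}+\cdots=\frac23$.}
\end{remark}

\subsection{Sharpness of the bounds: an extremal example}

Fix $\delta>0$ and call the intervals $[i\delta,(i+1)\delta)$ \emph{cells}. The \emph{position} of a time $t$ is the fractional part of $t/\delta$. A coupling is \emph{$\delta$-common} if the two players receive the same number of signals in every cell; in that case $|T_n^M-T_n^m|<\delta$ for all $n$. It is \emph{$\delta$-independent} if the two sequences of cell counts are independent. An observer who records only the cell of each signal cannot distinguish these couplings from the common and the independent constraints respectively.

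We first define the game. Fix integers $1\le j<n$ and a number $\theta\in[0,1]$, and put
\[
d=n-j,\qquad v_{j,n}=\frac{j(j+1)}{2n^2},\qquad c_k=\frac{n\,v_{j,n}}{n-k+1}\quad(1\le k\le d).
\]
Then $c_1<\dots<c_d=j/(2n)$. Let $\ell$ be a large integer. Starting at time zero, lay out consecutive blocks of $\ell$ cells in the order
\[
D,\ C_1,\ C_1',\ C_2,\ C_2',\ \dots,\ C_{n-1},\ C_{n-1}',\ C_n.
\]
The horizon is the end of $C_n$. All times are neutral, with the following exceptions.
\begin{enumerate}
\item For $1\le k\le d$ we set $(L,U)=(\theta c_k,1)$ on $C_k$.
\item For $1\le i\le j$ the block $C_{d+i}$ contains a set $A_{d+i}$ of prizes, of total length $\lambda^{-1}\log\frac{n-i+1}{n-i}$.
\item For $1\le k<n$ the block $C_k'$ contains a set $B_k$ of threats, of total length $\lambda^{-1}\log\frac{n-k+1}{n-k}$.
\end{enumerate}
Each set $A_k$ or $B_k$ consists of initial segments, of equal length, of all the cells in its block. Define
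\[
H=\min\{k:N^M(A_k)>0\},\qquad K=\min\{k:N^m(B_k)>0\},
\]
with $H=n+1$ and $K=n$ when the respective sets are empty. By the choice of lengths, under every coupling
\begin{equation}\label{eq:marg}
\Prob(K=k)=\frac1n\quad(1\le k\le n),\qquad\Prob(H=k)=\frac1n\quad(d<k\le n),
\end{equation}
and $\Prob(H=n+1)=d/n$.

\begin{lemma}\label{lem:indep}
Under the independent constraint this game has value $v_{j,n}$.
\end{lemma}

\begin{proof}
Let $\chi=\1_{\{H\le K\}}$. By \eqref{eq:marg} and independence, $\E[\chi]=v_{j,n}$. Since $U=1$ away from the threats, $R(\eta^M,\sigma)\ge\chi$ for every $\sigma$.

Conversely, $R(\tau,\eta^m)\le\chi$ except on the disjoint events $\Lambda_k=\{\tau\in C_k,\ K\ge k\}$, $k\le d$, where the payoff is $\theta c_k$. The event $\Lambda_k$ is determined by the end of $C_k$. On $\{K\ge k\}$ the variable $\chi$ depends only on later signals, and off this event it vanishes. Hence
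\[
\E[\chi\1_{\Lambda_k}]=\frac{v_{j,n}}{\Prob(K\ge k)}\Prob(\Lambda_k)=c_k\Prob(\Lambda_k).
\]
It follows that $J(\tau,\eta^m)\le\E[\chi]$.
\end{proof}

We now construct the coupling. It gives $(H,K)$ approximately any chosen joint law, and it reveals $(H,K)$ during the block $D$. Put
\[
g(H,K)=\1_{\{H\le K\}}+\theta c_{K\wedge d}\1_{\{H>K\}}.
\]

\begin{lemma}\label{lem:coupling}
Let $\nu$ be a joint law for $(H,K)$ with the marginals above. For each large $\ell$ there is a $\delta$-common coupling, almost surely without simultaneous signals, such that $\ul w$ and $\ol w$ tend to $\int g\,d\nu$ as $\ell\to\infty$. If $\theta=0$ then so do $\ul w^{pr}$ and $\ol w^{pr}$. The same holds with $\delta$-independent couplings.
\end{lemma}

\begin{proof}
Generate the cell counts of both players from the common constraint, or from the independent constraint, and let $\mathcal C$ be the $\sigma$-field of these counts. Label each player's signals within each cell; it remains to assign positions to the labels. The result is a coupling provided that, given $\mathcal C$, the positions of each player separately are independent and uniform. We call this conditional law the reference law. All choices below are made independently of $W$.

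Step 1: We assign the positions outside $D$. Under the reference law, for $k<n$,
\[
\Prob(K>k\mid\mathcal C)=\prod_{i\le k}\Big(1-\frac{|B_i|}{\ell\delta}\Big)^{N^m(C_i')}.
\]
The lengths $|B_i|$ do not depend on $\ell$, and $N^m(C_i')/(\ell\delta)\to\lambda$ in probability. So the conditional law of $K$ converges in probability to its law in \eqref{eq:marg}. The same holds for $H$.

Draw $(H_0,K_0)$ from $\nu$, independently of $\mathcal C$. Given $\mathcal C$, use maximal couplings to draw $H$ from $H_0$ and $K$ from $K_0$, so that each has its conditional reference law. Both variables take finitely many values, so $\Prob((H,K)\ne(H_0,K_0))\to0$. Next draw the \textsc{sup} player's positions outside $D$ from the reference law conditioned on this value of $H$. Conditionally independently, draw the \textsc{inf} player's positions outside $D$ from the reference law conditioned on this value of $K$. Each player's positions outside $D$ then have the reference law.

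Step 2: We assign the positions in $D$. If both players have a signal in $D$, single out one label of each player, using $\mathcal C$ only. Give all positions in $D$ fresh independent uniform values, with one exception. If the chosen label of the \textsc{sup} player has position $\xi$, give the chosen label of the \textsc{inf} player the position
\[
\xi+e(H,K)\pmod 1,
\]
where $e$ is a fixed injection into the rationals of $(0,1)$. Given $\mathcal C$ and everything outside $D$, each player's positions in $D$ are independent and uniform. Hence we have a coupling, and almost surely it has no simultaneous signals.

Almost surely the chosen pair is the only pair of signals in $D$, one of each player, whose positions differ by a rational. So with public signals $(H,K)$ is known at the end of $D$, provided both players have a signal there.

Step 3: We find the values. Since $c_k$ increases with $k$, we have $R(\tau,\eta^m)\le g(H,K)$ for every $\tau$. Let $\hat\tau$ be the following strategy. If $(H,K)$ is revealed in $D$ and $H>K$, stop at the first signal in $C_{K\wedge d}$, if there is one. If $(H,K)$ is not revealed or $H\le K$, use $\eta^M$.

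Before the end of $C_K$ the \textsc{inf} player can stop only at times when $U=1$. Hence $R(\hat\tau,\sigma)\ge g(H,K)$ for every $\sigma$, unless some player has no signal in $D$ or the \textsc{sup} player has no signal in one of $C_1,\dots,C_d$. Therefore
\[
\E[g(H,K)]-(d+2)e^{-\lambda\ell\delta}\le\ul w\le\ol w\le\E[g(H,K)],
\]
and $\E[g(H,K)]\to\int g\,d\nu$ by Step 1. If $\theta=0$ the game is a race, so by \eqref{eq:race} its value with private signals is $\E[g(H,K)]$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $\lambda,\delta,\epsilon>0$, and let $(x,y)\in[0,1]^2$ satisfy
\[
1-F(1-x)\le y\le F(x).
\]
Then there are a smooth game and a $\delta$-common coupling such that
\[
|v-x|<\epsilon,\qquad|\ul w-y|<\epsilon,\qquad|\ol w-y|<\epsilon,
\]
where $v$ is the value under both the common and the independent constraints. The coupling may instead be taken to be $\delta$-independent. The same statements hold for private signals, with $F^{pr},\ul w^{pr},\ol w^{pr}$ in place of $F,\ul w,\ol w$.
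\end{theorem}

\begin{proof}
By Lemma~\ref{lem:transfer} it is enough to find step games. Suppose first that $0<x<\frac12$, so that the condition is $0\le y\le F(x)$.

Define two laws with the marginals \eqref{eq:marg}. Under $\nu^+$, let $H=K$ if $K>d$, and $H=n+1$ otherwise. Under $\nu^-$, let $H=K+1$ if $d\le K<n$, and $H=n+1$ otherwise. Then $\nu^-(H\le K)=0$ and $\nu^+(H\le K)=j/n$. So with $\theta=0$, mixtures of $\nu^-$ and $\nu^+$ give every value of $\int g\,d\nu$ in $[0,j/n]$. For general $\theta$,
\[
\int g\,d\nu^+=\frac jn+\frac\theta n\sum_{k=1}^dc_k=\frac jn+\theta\,v_{j,n}\sum_{i=j+1}^n\frac1i.
\]
Let $n\to\infty$ with $j/n\to p=\sqrt{2x}$. Then $v_{j,n}\to x$, and the last expression tends to $p-\theta x\log p$. As $\theta$ runs over $[0,1]$ this runs over $[p,F(x)]$. Lemmas~\ref{lem:indep} and~\ref{lem:coupling} now give every $y\in[0,F(x)]$ for public signals, and every $y\in[0,p]$ for private signals.

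Neither our couplings nor the independent one have simultaneous signals. So taking the mirror image and exchanging the signal processes replaces $(v,\ul w,\ol w)$ by $(1-v,1-\ol w,1-\ul w)$, and likewise for private signals. This covers $\frac12<x<1$. The cases $x\in\{0,\frac12,1\}$ follow from the continuity of $F$ and $F^{pr}$.
\end{proof}

\begin{corollary}
Over all ordered games satisfying Assumption~\ref{ass:payoff} and all couplings,
\[
\sup|\ul w-v|=\sup|\ol w-v|=\frac{p_*}2+\frac{p_*^2}4=0.5515\ldots,
\]
where $p_*=0.7905\ldots$ solves $p(\frac32+\log p)=1$. With private signals the supremum is $\frac12$. In both cases the ratio of the lower value to $v$ is unbounded. All of this remains true for smooth games and $\delta$-common couplings, for any fixed $\delta>0$.
\end{corollary}

\begin{proof}
By Theorems~\ref{thm:bound}, \ref{thm:private} and~\ref{thm:sharp} the suprema are the maxima of the concave functions $F(v)-v$ and $F^{pr}(v)-v$. The second maximum is $\frac12$. For $v=p^2/2\le\frac12$ the first function is $p-\frac12p^2(1+\log p)$. Its derivative in $p$ vanishes at $p_*$, where it takes the stated value. Finally, $F(v)/v\ge F^{pr}(v)/v\to\infty$ as $v\downarrow0$.
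\end{proof}

\begin{remark}
{\rm By rescaling, the unbounded ratio shows that no upper bound in terms of $v>0$ alone is possible without a normalisation of the payoffs. The sharpness in Theorem~\ref{thm:sharp} is over the whole class of games and couplings. We have not determined the range for a fixed diffusion and discount rate. Nor have we determined it for shift-invariant couplings, where Example~\ref{eg:delay} and Theorem~\ref{thm:bound} place the supremum of $|\ol w-v|$ between $\frac12$ and $0.5515\ldots$.}
\end{remark}

\appendix
\section{Proofs}

[Proof of Lemma~\ref{lem:V}]

Consider the continuous $\mathbb G$-adapted processes with $0\le V_t\le1\wedge Ce^{-rt}$. They form a complete metric space under the distance $\|\sup_te^{rt}|V_t-V_t'|\|_{L^\infty}$. Define
\[
\Phi(V)_t=\E\Big[\int_t^\infty\lambda e^{-2\lambda(s-t)}\big\{(L_s\vee V_s)+(U_s\wedge V_s)\big\}\,ds\;\Big|\;\mathcal G_t\Big].
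\]
This process has a continuous version because $\mathbb G$ is Brownian. It obeys the same bounds because $1\wedge Ce^{-rt}$ is nonincreasing. The map $\Phi$ is a contraction with constant $2\lambda/(2\lambda+r)$. For its fixed point $V$, the process
\[
e^{-2\lambda t}V_t+\int_0^t\lambda e^{-2\lambda s}(2V_s+a_s-b_s)\,ds
\]
is a martingale. Integration by parts shows that the process in \eqref{eq:mart} is a local martingale. It is bounded, and hence a martingale. $\square$

\medskip
[Proof of Lemma~\ref{lem:transfer}]

Extend the step functions by $L=U=\kappa$ on $(T,T+T']$ and by zero afterwards, with no payment if nobody ever stops. If $\kappa=0$ this changes nothing. If $\kappa=1$ it can only lower the payoff. However, any strategy of the \textsc{sup} player can be modified to stop at the first signal after $T$ when it has not stopped by $T$. The modified strategy recovers the original payoff unless $N^M((T,T+T'])=0$. So all four values change by at most $e^{-\lambda T'}$, and we take $T'$ large.

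Next, let $(L,U)$ and $(L',U')$ satisfy Assumption~\ref{ass:payoff}. Bounding the difference of the payoffs by a sum over all signals gives, for every coupling and all strategies,
\begin{equation}\label{eq:stable}
|J(\tau,\sigma)-J'(\tau,\sigma)|\le\lambda\,\E\int_0^\infty\big(|L_t-L_t'|+|U_t-U_t'|\big)\,dt.
\end{equation}
Extend the step functions by zero to $\mathbb R$ and mollify them. This gives smooth, compactly supported functions $0\le l\le u\le1$ which are as close to them in $L^1$ as we wish. Choose $r>0$ so that $\int_0^\infty(1-e^{-rt})(l(t)+u(t))\,dt$ is small. Since $l$ is Lipschitz,
\[
\int_0^\infty e^{-rt}\,\E|l(t+\varsigma W_t)-l(t)|\,dt\le\varsigma\|l'\|_\infty\int_0^\infty e^{-rt}\sqrt t\,dt,
\]
which is small for small $\varsigma$. The same holds for $u$. Finally, replace $(l,u)$ by $((1-h)l,(1-h)u+h)$ with $h>0$ small. This makes the order strict and adds at most $2\lambda h/r$ to the right side of \eqref{eq:stable}. None of these estimates depends on the coupling. $\square$

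\end{document}
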